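# Minimax Linearity Identification in Partial Linear Single-Index Models with an Arbitrary Link

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=G(\sum_{j\le p}f_j(X_j),\varepsilon)$, where the link $G$ is unknown and each component $f_j$ is zero, linear or nonlinear. We show that optimal estimation and structure identification need no regularity of the link, which may be discontinuous and non-monotone. We assume instead a smooth covariate density and a non-degeneracy condition involving three components, or four if their smoothness $\alpha$ lies in $[2,3)$. With a bounded number of active components, the minimax squared error for the index is of order $n^{-2\alpha/(2\alpha+1)}+(\log p)/n$. We also find the minimax thresholds for recovering the structure. In particular, a departure from linearity is detectable at size $n^{-2\alpha/(4\alpha+1)}$. None of these rates improves when the link is known. For independent covariates, an extension allows any number of active components. The conclusions fail with only two components, and they fail without smoothness of the density.

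**Key Words and Phrases:** partial linear model; unknown link; structure identification; minimax rate; high-dimensional data.

## 1 Introduction

A partial linear model lets some covariates act linearly and the others through unknown curves. When this division is not given, one starts from

$$Y=b+\sum_{j=1}^p f_j(X_j)+\varepsilon \tag{1.1}$$

and uses the data to sort the components into zero, linear and nonlinear ones. Penalized methods for this task were developed by Zhang, Cheng and Liu (2011), Huang, Wei and Ma (2012) and, for a known link, Lian et al. (2014). Raskutti, Wainwright and Yu (2012) obtained the minimax estimation rate for sparse versions of (1.1). Optimal detection and selection are treated by Butucea and Stepanova (2017), Kotekal and Gao (2023) and in *Minimax-optimal univariate function selection* (2025).

This paper concerns the more general model of Lv,

$$Y=G(f(X),\varepsilon),\qquad f(x)=\sum_{j=1}^pf_j(x_j), \tag{1.2}$$

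where $G$ is unknown and $\varepsilon$ is independent of $X$. Lv replaces $f$ by a spline with $m\ge p$ coefficients. He then applies a semidefinite relaxation to the kernel dimension reduction matrix of Fukumizu and Leng (2014). His Theorem 2 bounds the error of the estimated rank-one projection, and his Theorem 3 deduces support recovery. With the kernel constants, sparsity and eigengap held fixed, the bound is at best of order $mn^{-1/3}$. It treats the spline model as exact and requires the conditional means to lie in a reproducing kernel Hilbert space.

Additive models with a smooth unknown link have also been studied by Horowitz (2001), Jacho-Chávez, Lewbel and Linton (2010), Lin et al. (2018) and Zhang and Lian (2018). Yuan et al. (2024) give a neural network method with optimization guarantees. The closest result to ours is Theorem 3.2 of Horowitz and Mammen (2007). It attains the component rate $n^{-\alpha/(2\alpha+1)}$ for fixed $p$, when the regression link has $\alpha$ derivatives and a slope bounded away from zero. Their Section 7 asks whether each part of such a model attains the rate of its own smoothness class, and whether parametric parts attain $n^{-1/2}$.

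We assume neither continuity nor monotonicity of the link, and we put no moment condition on $Y$. Under the conditions of Section 3 we prove the following.

* In fixed dimension, one estimator recovers every bounded linear functional of $f$ at rate $n^{-1/2}$ (Theorem 1). Thus the rates that Horowitz and Mammen ask about are attainable for the components, although by a different estimator from theirs.
* Lv's rate $mn^{-1/3}$ is replaced by $n^{-\alpha/(2\alpha+1)}+\sqrt{(\log p)/n}$, with approximation error included (Theorem 2).
* The structure is recovered at nonparametric testing rates, which can be polynomially smaller than the estimation error (Theorem 3).
* These rates and thresholds are minimax optimal (Theorem 4).

Theorems 1–4 allow dependent covariates and keep the sparsity bounded. Theorem 5 allows any sparsity for independent covariates. Our conditions and Lv's are not nested. Unlike his convex program, our procedures search over subsets and use constants obtained by compactness. They determine what is statistically possible, and we do not claim that they are practical.

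Several tools are borrowed. The initial estimator is a distributional form of the derivative-ratio identity of Horowitz (2001), with integration by parts as in Powell, Stock and Stoker (1989). The estimating equations are pairwise differences (Ahn and Powell, 1993), and their robustness to the link is of the kind exploited by Ma and Zhu (2012). We also use Pexider's equation (Aczél, 1966), medians over blocks (Nemirovsky and Yudin, 1983) and pairwise tests on a net (Birgé, 1983). The main new step is that the population equations have a Hölder continuous derivative with a bounded left inverse, uniformly over measurable links that satisfy the non-degeneracy condition.

Section 2 constructs the estimators and Section 3 states their properties. The proofs are in the Appendix.

## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product. For operators, $\|\cdot\|$ is the operator norm. The norm $\|\cdot\|_{\mathcal C^\alpha}$ is the maximum of the sup norms of the derivatives up to order $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-Hölder constants of those of order $k$. The space $W^{k,1}$ consists of the functions on $\mathbb R$ whose weak derivatives of orders $0,\dots,k$ are integrable. For $A\subset\{1,\dots,p\}$, let

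$$\mathcal H_A=\Big\{\sum_{j\in A}u_j(x_j):\ u_j\in L^2[0,1],\ \int u_j=0\Big\}.$$

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$ from (1.2), with $G$ measurable. The link absorbs location and scale, so we take $\int f_j=0$ and $\|f\|=1$. The sign remains unidentified, and our loss is

$$\ell(g,f)=\operatorname{dist}(f,\mathbb Rg).$$

For $g\neq0$, $\sqrt2\,\ell(g,f)$ is the Hilbert–Schmidt distance between the projections onto $g$ and $f$. This is the analogue of Lv's loss. Put $S=\{j:f_j\ne0\}$ and $S_{\rm nl}=\{j:f_j\text{ is not linear}\}$.

Fix $r\in\{3,4\}$ and put $\nu=6-r$. Fix a smoothness $\alpha\ge\nu$, a sparsity bound $s$ with $r\le s\le p$, and a positive integer $L$. Constants may depend on $(r,\alpha,s,L)$, but never on $n$, $p$ or the law of the data.

Let $\psi_1,\psi_2,\dots$ be the indicators of the half-lines $(-\infty,y]$ with $y$ rational, starting with $y=0$. Define

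$$m_k(t)=\mathbb E\,\psi_k(G(t,\varepsilon)),\qquad \mu_k=m_k\circ f.$$

The upper bounds use only $0\le\psi_k\le1$, so other response spaces can be handled in the same way.

In Sections 2.1 and 2.2 we build an estimator $\hat f_A$ from the covariates in a set $A$ of size $d$, where $r\le d\le2s$. We relabel $A$ as $\{1,\dots,d\}$ and write

$$\mathcal H=\mathcal H_A,\qquad \mathcal F=\{g\in\mathcal H:\ \max_j\|g_j\|_{\mathcal C^\nu}\le L\}.$$

The set $\mathcal F$ is convex, and it is compact in $C^1$.

### 2.1 A Weak-Gradient Initial Estimator

The field $D^g_{il}=g_l'\partial_i-g_i'\partial_l$, $i\ne l$, is divergence-free and tangent to the level sets of $g$. This suggests the criterion

$$Q(g,\mu)=\max_{k\le L,\ i\ne l}\ \sup\Big\{\Big|\int\mu_k\,D^g_{il}\phi\Big|:\ \phi\in C_c^\infty((0,1)^d),\ \|\phi\|_{\mathcal C^2}\le1\Big\}.$$

Given $N$ observations, divide the cube into cells of side $1/\lceil N^{1/(2d)}\rceil$. Let $\hat\mu_k$ be the cellwise average of $\psi_k(Y)$, set to zero on empty cells. The initial estimator $\tilde f$ minimizes $Q(g,\hat\mu)$, to within $1/N$, over a countable dense subset of $\{g\in\mathcal F:\|g\|=1\}$.

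### 2.2 A Newton Algorithm Based on Pairwise Differences

An *instrument* $\iota$ consists of:

* a coordinate $j$, an index $k\le L$ and a function $w\in C_c^\infty(\mathbb R)$;
* a set $R'\not\ni j$ of at least $r-1$ coordinates, with compact intervals $I_a'\subset(0,1)$ for $a\in R'$;
* a function $\chi\in C^\infty([0,1]^d)$ that vanishes unless $x_a\in I'_a$ for all $a\in R'$.

Put $\kappa_\iota(g)=\min_{a\in R'}\min_{I_a'}|g_a'|$. Lemma 5 below supplies a finite set $\mathcal I$ of instruments that depends only on $(r,d,L)$. We use the instruments in

$$\hat{\mathcal I}=\{\iota\in\mathcal I:\kappa_\iota(\tilde f)\ge1/(2L)\}.$$

Let $K$ be a smooth probability density supported in $[-1,1]$, and let $K_b=K(\cdot/b)/b$. For a sample of size $N$, define

$$H_\iota^b(g,h)=\frac1{N(N-1)}\sum_{i\ne i'}\psi_k(Y_i)\,\chi(X_i)\chi(X_{i'})\,w(g(X_i))\,\{h(X_{ij})-h(X_{i'j})\}\,K_b\big(g(X_i)-g(X_{i'})\big). \tag{2.1}$$

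Let $W_M$ be the space of piecewise linear functions, not necessarily continuous, on $M$ equal cells of $[0,1]$. Let $V_M=\{u\in\mathcal H:u_j\in W_M\text{ for all }j\}$. Denote the orthogonal projections onto $W_M$ and $V_M$ by $P_M$ and $\Pi_M$.

An *$(N,M)$-step* from $g\in\mathcal F$ uses two fresh samples of size $N$. The first gives $\hat J_\iota:V_M\to W_M$ and the second gives $\hat\Psi_\iota\in W_M$, through

$$\langle\hat J_\iota u,h\rangle=\partial_\tau H_\iota^{b_1}(g+\tau u,h)\big|_{\tau=0},\qquad \langle\hat\Psi_\iota,h\rangle=H_\iota^{b_2}(g,h),\qquad h\in W_M,$$

where $b_1=N^{-1/8}$ and $b_2=N^{-1}$. Stack these over $\hat{\mathcal I}$. Append the coordinate $\langle g,u\rangle$ to $\hat Ju$ and the coordinate $(\|g\|^2-1)/2$ to $\hat\Psi$. With $\dagger$ denoting the Moore–Penrose inverse, the step returns

$$g^+=\Pi_Mg-\hat J^\dagger\hat\Psi. \tag{2.2}$$

**Algorithm for $\hat f_A$.**

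1. Compute $\tilde f$ from $\lfloor n/4\rfloor$ observations.
2. Starting from $\tilde f$, take $i_n=\lceil\log_2n\rceil$ steps with $N=\lfloor n/(8i_n)\rfloor$ and $M=\lceil N^{1/5}\rceil$. Project onto $\mathcal F$ in $L^2$ after each step.
3. Take one step with $N=\lfloor n/4\rfloor$ and $M=\lceil N^{1/4}\rceil$, and return the result without projecting.

Here and below, the output is arbitrary if the sample is too small for the splits.

### 2.3 Selection of the Structure

Split the data into two halves. For $v\in\mathcal H_A$, divide the second half into $B$ equal blocks, discarding any remainder. Let $\operatorname{med}_B(A,v)$ be a median of the $B$ values of $|\langle\hat f_A,v\rangle|$ computed from these blocks. With $C_1$ the constant in (A.11), put

$$\tau_B=C_1\sqrt{B/n},\qquad \epsilon_n^2=n^{-2\alpha/(2\alpha+1)}+\frac{\log p}n.$$

*The index.* For each $A$ of size $s$, take a minimal $\epsilon_n$-net within $\{g\in\mathcal H_A:\|g\|=1,\ \max_j\|g_j\|_{\mathcal C^\alpha}\le L\}$. Let $\mathcal N$ be the disjoint union of these nets, and let $A(g)$ be the set attached to $g$. Let $v_{g,g'}$ be $g'-\langle g',g\rangle g$ normalized to length one. Throughout, a zero vector normalizes to zero. With $B=\lceil8\log(2n|\mathcal N|)\rceil$, define

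$$\hat f\in\arg\min_{g\in\mathcal N}\ \max_{g'\in\mathcal N}\ \operatorname{med}_B\big(A(g)\cup A(g'),v_{g,g'}\big). \tag{2.3}$$

*The structure.* Let $E_{j,0}\subset\mathcal H_{\{j\}}$ be the linear functions. For $M\ge1$, let $E_{j,M}\subset\mathcal H_{\{j\}}$ be the piecewise polynomials of degree less than $\alpha$ on $M$ equal cells. For a subspace $E\subset\mathcal H_A$, let $\hat v(A,E)$ be the normalized projection onto $E$ of $\hat f_A$, computed from the first half. Given $\delta\in(0,1)$, put

$$M(t)=\lceil(n/\sqrt t)^{2/(4\alpha+1)}\rceil,\qquad B_1=\lceil8\log(16sp^s/\delta)\rceil,\qquad B_2=\lceil8\log(4s/\delta)\rceil.$$

Let $A$ and $A'$ range over sets with between $r$ and $s$ elements. Accept $A$ if

$$\operatorname{med}_{B_1}\big(A\cup A',\hat v(A',E)\big)\le\tau_{B_1} \tag{2.4}$$

for all $A'$, all $j\in A'\setminus A$ and both $E\in\{E_{j,0},E_{j,M(\log p)}\}$. Let $\hat S$ be an accepted set of smallest size, or any candidate if none is accepted. Finally, put

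$$\hat S_{\rm nl}=\Big\{j\in\hat S:\ \operatorname{med}_{B_2}\big(\hat S,\hat v(\hat S,E_{j,M(1)}\ominus E_{j,0})\big)>\tau_{B_2}\Big\}. \tag{2.5}$$

## 3 Statistical Properties

For an interval $U$, define

$$\operatorname{osc}(U)=\max_{k\le L}\ \sup\Big|\int_{U'}m_k-\int_{U''}m_k\Big|,$$

where the supremum is over subintervals $U',U''\subset U$ of equal length. It vanishes exactly when $m_1,\dots,m_L$ are almost everywhere constant on $U$. Let $\mathcal P$ be the class of models (1.2) that satisfy the following conditions.

**(i)** $|S|\le s$ and $\max_j\|f_j\|_{\mathcal C^\alpha}\le L$.

**(ii)** Every set of at most $2s$ covariates has a density $q$ on its unit cube with $q\ge1/L$ and $\|q\|_{\mathcal C^2}\le L$.

**(iii)** There are a set $R$ of $r$ coordinates and open intervals $I_a\subset(0,1)$, $a\in R$, of length at least $1/L$, with $|f_a'|\ge1/L$ on $I_a$. For every $j$ and $\xi\in[0,1]$, the open interval

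$$U_j(\xi)=\{f(x):\ x_j=\xi,\ x_a\in I_a\text{ for }a\in R\setminus\{j\},\ x_l\in(0,1)\text{ otherwise}\}$$

satisfies $\operatorname{osc}(U_j(\xi))\ge1/L$.

Neither $R$ nor the intervals are known. Condition (iii) says that, whatever the value of one covariate, the others can move the index through a region where the link varies.

For a given model with smooth components, (iii) holds for some $L$ if $r$ components are nonconstant and there is no interval on which the law of $G(t,\varepsilon)$ is almost everywhere constant in $t$. This follows from compactness of $[0,1]$, since the endpoints of $U_j(\xi)$ are continuous in $\xi$. Even a single jump can suffice, as in $Y=\mathbf 1\{X_1+X_2+X_3>3/2\}$.

**Theorem 1.** *There are a constant $C$ and a sequence $\delta_n\to0$ with the following property. For every model in $\mathcal P$ and every $A\supseteq S$ with $|A|\le2s$, there are an event $\mathcal E$ of probability at least $1-\delta_n$ and a random sign $\sigma$ such that*

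$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\langle\sigma\hat f_A-f,v\rangle^2\big]\le\frac{C\|v\|^2}n\qquad\text{for all }v\in\mathcal H_A.$$

In particular, the linear coefficients are estimated at rate $n^{-1/2}$. If one component has smoothness $\alpha_j\ge\nu$, projecting $\hat f_A$ onto piecewise polynomials estimates it at rate $n^{-\alpha_j/(2\alpha_j+1)}$. The next theorem treats unknown $S$.

**Theorem 2.** *For all $n$ and $p$, the estimator (2.3) satisfies*

$$\sup_{\mathcal P}\mathbb E\,\ell(\hat f,f)^2\le C\Big(n^{-2\alpha/(2\alpha+1)}+\frac{\log p}n\Big).$$

Let $\mathcal P(a_1,a_2,a_3)$ be the subclass of $\mathcal P$ in which

* $\|f_j\|\ge a_1$ for $j\in S\setminus S_{\rm nl}$;
* $\|f_j\|\ge a_2$ and $\operatorname{dist}(f_j,E_{j,0})\ge a_3$ for $j\in S_{\rm nl}$.

Define

$$\rho_1^2=\frac{\log p}n,\qquad \rho_2^2=\Big(\frac{\sqrt{\log p}}n\Big)^{4\alpha/(4\alpha+1)}+\frac{\log p}n,\qquad \rho_3^2=n^{-4\alpha/(4\alpha+1)}.$$

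**Theorem 3.** *For each $\delta\in(0,1)$ there is $C_\delta$ such that, throughout $\mathcal P(C_\delta\rho_1,C_\delta\rho_2,C_\delta\rho_3)$,*

$$\mathbb P(\hat S=S,\ \hat S_{\rm nl}=S_{\rm nl})\ge1-\delta.$$

**Theorem 4.** *Let $s\ge r+1$, $p\ge r+2$ and $\log p\le n$, and let $L$ exceed an absolute constant. There is $c>0$ for which the following hold.*

*(a) Every estimator of $f$ has maximal risk at least $c\epsilon_n^2$ over $\mathcal P$, under the loss $\ell^2$.*

*(b) Every estimator of $S$ has maximal error probability at least $1/4$ on each of $\mathcal P(c\rho_1,c,c)$ and $\mathcal P(c,c\rho_2,c\rho_2)$.*

*(c) Every estimator of $S_{\rm nl}$ has maximal error probability at least $1/4$ on $\mathcal P(c,c,c\rho_3)$, even if $S$ is known.*

These lower bounds use standard constructions within the Gaussian model (1.1). An arbitrary link therefore costs only a constant factor.

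For independent covariates, the freedom in the link also removes the bound on the sparsity. Write $f_A=\sum_{j\in A}f_j$. Whenever $f_A\ne0$, the pair $(X_A,Y)$ follows (1.2) with index $f_A/\|f_A\|$ and error $(\varepsilon,X_{A^c})$. We call this the *reduced model on $A$*.

**Theorem 5.** *Let the covariates be independent, and let $|S|$ be arbitrary and unknown. Let $R$ be a known set of $r$ coordinates with $\|f_R\|\ge1/L$. Suppose that, for each $j$, the reduced model on $A=R\cup\{j\}$ satisfies (i)–(iii) with $s=|A|$.*

*For each $\delta\in(0,1)$ there is an estimator $\check f$ with the following properties, with probability at least $1-\delta$. Each $\check f_j$ is zero if $f_j$ is zero, and linear if $f_j$ is linear. For some scalar $\gamma$ with $|\gamma|\ge1$,*

$$\max_j\|\check f_j-\gamma f_j\|\le C\epsilon_n,\qquad\text{and hence}\qquad\ell(\check f,f)^2\le C^2|S|\,\epsilon_n^2 .$$

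*Here $C$ depends only on $(r,\alpha,L,\delta)$.*

The structure is then recovered exactly if all nonzero values of $\|f_j\|$ and $\operatorname{dist}(f_j,E_{j,0})$ exceed $C\epsilon_n$. As an example, take uniform covariates, a fixed link with $m_1$ strictly monotone, and components with the smoothness and slope bounds of (i) and (iii). Chebyshev's inequality gives $|f_{A^c}(X)|\le2$ with probability at least $3/4$. The reduced models therefore satisfy (iii) with a constant free of $|S|$ and $p$.

Finally, two of our assumptions cannot be removed.

**Proposition 1.** *(a) If $|R|=2$ is allowed in (iii), one law can have two representations satisfying (i)–(iii), the first with all components linear and the second with all components nonlinear.*

*(b) Suppose (ii) is weakened to $1/2\le q\le2$, and $L$ is large. There is a fixed model with a nonlinear component such that, for every $n$, every test of $S_{\rm nl}=\emptyset$ has power there no greater than its size.*

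## APPENDIX

Until the end of the proof of Theorem 1, we work on $A=\{1,\dots,d\}$.

Let $\Theta$ be the set of $\theta=(q,f,m_1,\dots,m_L)$ such that $q$ is as in (ii), $f\in\mathcal F$, $\|f\|=1$, $0\le m_k\le1$, and (iii) holds. Give $q$ and $f$ the $C^1$ topology, and give each $m_k$ the weak-* topology of $L^\infty(\mathbb R)$.

The set $\Theta$ is compact and metrizable. Only the closedness of (iii) needs comment. Along a subsequence, $R$ is constant and the endpoints of each $I_a$ converge. The endpoints of $U_j(\xi)$ then converge. The primitives of the $m_k$ converge locally uniformly, so $\operatorname{osc}(U_j(\xi))$ converges too.

Fix an instrument and put $\bar q=\chi q$. Let $T_gF$ be the density of the image of $F(x)\,dx$ under $g$. It exists when $F$ is integrable and supported where some $g_a'$ does not vanish, and $\|T_gF\|_1\le\|F\|_1$. Testing against smooth functions and integrating by parts gives

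$$(T_gF)'=T_g\big(\partial_a(F/g_a')\big),\qquad \partial_\tau T_{g+\tau e}F=-\big(T_{g+\tau e}(Fe)\big)'. \tag{A.1}$$

The first identity applies when $\kappa_\iota(g)>0$, $a\in R'$, and $F$ is Lipschitz in $x_a$ and vanishes for $x_a\notin I_a'$. The second holds in the sense of distributions.

**Lemma 1.** *Let $g,g+e\in\mathcal F$, with $\kappa_\iota\ge1/(4L)$ on the segment between them. Let $F=\bar q\,h(x_j)u(x)$, where $h\in L^2[0,1]$ and either $u\in\mathcal H$ or $u=1$. Then, with $C$ depending also on $\iota$,*

$$\|T_gF\|_{W^{2,1}}+\|T_g|F|\|_\infty\le C\|h\|\|u\|,\qquad \|T_{g+e}F-T_gF\|_{W^{1,1}}\le C\|h\|\|u\|\|e\|^{1/3}.$$

*If $u=u_l(x_l)$, the first bound holds with $\|hu_l\|_1$ in place of $\|h\|\|u\|$.*

*Proof.* It suffices to take $u=u_l(x_l)$, not necessarily centred. The set $R'\setminus\{l\}$ has at least $r-2$ elements, and $hu_l$ depends on none of these coordinates. A change of variable in one of them gives $T_g|F|\le C\|hu_l\|_1$.

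If $r=3$, apply the first identity in (A.1) twice in one such coordinate, using $g_a\in\mathcal C^3$. If $r=4$, apply it once in each of two such coordinates, using $g_a\in\mathcal C^2$. In both cases no derivative falls on $hu_l$, so $\|T_gF\|_{W^{2,1}}\le C\|hu_l\|_1$.

Each $e_i$ has $\mathcal C^\nu$ norm at most $2L$. The one-dimensional Gagliardo–Nirenberg inequalities therefore give

$$\|e_i\|_\infty\le C\|e\|^{2/3},\qquad\text{and, if }\nu=3,\qquad\|e_i'\|\le C\|e\|^{2/3}. \tag{A.2}$$

By the second identity in (A.1),

$$\|T_{g+e}F-T_gF\|_1\le\sum_i\sup_{0\le\tau\le1}\big\|\big(T_{g+\tau e}(Fe_i)\big)'\big\|_1.$$

If some $a\in R'$ differs from both $l$ and $i$, integration by parts in $x_a$ bounds the $i$th term by $C\|hu_l\|_1\|e_i\|_\infty$. Otherwise $r=3$, $R'=\{l,i\}$, and $j,l,i$ are distinct. Integration by parts in $x_i$ then gives the bound $C\|h\|_1\|u_l\|_1(\|e_i\|_1+\|e_i'\|_1)$.

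By (A.2), the function $\phi=T_{g+e}F-T_gF$ thus satisfies $\|\phi\|_1\le C\|h\|\|u\|\|e\|^{2/3}$. Landau's inequality $\|\phi'\|_1^2\le4\|\phi\|_1\|\phi''\|_1$ completes the proof. □

For $\theta\in\Theta$, let $\Sigma$ be the union of the supports of the distributions $m_1',\dots,m_L'$. Put

$$\Omega_j=\{x\in(0,1)^d:x_a\in I_a\text{ for }a\in R\setminus\{j\}\},\qquad Z_j(t)=\Omega_j\cap\{f=t\}.$$

By (iii), every $U_j(\xi)$ meets $\Sigma$.

The set $Z_j(t)$ is a $C^1$ hypersurface. Let $\lambda_t$ be its surface measure divided by $|\nabla f|$. Suppose $F$ is $h(x_j)u_l(x_l)$ times a continuous function with compact support in $\Omega_j$. Solving $f(x)=t$ for a coordinate in $R\setminus\{j,l\}$ shows that

$$T_fF(t)=\int_{Z_j(t)}F\,d\lambda_t. \tag{A.3}$$

The right side is continuous in $t$ by dominated convergence. So (A.3) holds at every $t$ for the continuous version of $T_fF$.

**Lemma 2.** *Let $\theta\in\Theta$.*

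*(a) If $\Gamma\in W^{1,1}$ and $\int m_k(w\Gamma)'=0$ for all $k\le L$ and $w\in C_c^\infty$, then $\Gamma=0$ on $\Sigma$.*

*(b) If $u\in\mathcal H$ is locally $\lambda_t$-a.e. constant on $Z_j(t)$ for all $j$ and all $t\in\Sigma$, then $u\in\mathbb Rf$.*

*Proof.* (a) The identity extends to compactly supported $w\in W^{1,1}$. Near a point where $\Gamma\ne0$, take $w=\zeta/\Gamma$ for an arbitrary test function $\zeta$. This shows that every $m_k'$ vanishes near that point.

(b) This is the classical Pexider argument. For $a\in R$, put $\tilde u_a=u_a\circ f_a^{-1}$ on $f_a(I_a)$. Take distinct $a,b,c\in R$ and $\xi\in I_a$. Choose $t\in\Sigma$ and $x^0\in Z_a(t)$ with $x_a^0=\xi$. Near $x^0$, parametrize the surface by all coordinates except $x_c$.

By Fubini's theorem, we can fix the coordinates outside $\{a,b,c\}$ so that, for some $t'$, the function

$$\tilde u_a(y)+\tilde u_b(z)+\tilde u_c(t'-y-z)$$

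is a.e. constant on a rectangle around $(f_a(\xi),f_b(x_b^0))$. Applying $\partial_y-\partial_z$ gives $\tilde u_a'(y)=\tilde u_b'(z)$ as distributions, so both sides equal one constant there. Thus each $\tilde u_a'$ is locally constant, hence constant, and these constants have a common value $\gamma$.

After subtracting $\gamma f$, we may assume that $u_a$ is a.e. constant on $I_a$ for each $a\in R$. Given $j$ and $\xi\in(0,1)$, choose $t\in\Sigma$ and $x^0\in Z_j(t)$ with $x^0_j=\xi$. Parametrize by all coordinates except some $c\in R\setminus\{j\}$. Then $\sum_{l\ne c}u_l(x_l)$ is a.e. constant on a box, so $u_j$ is a.e. constant near $\xi$. Hence $u_j$ is constant, and centring gives $u_j=0$. □

**Lemma 3.** *The initial estimator satisfies $\min_\pm\|\tilde f\mp f\|\to0$ in probability, uniformly over $\mathcal P$.*

*Proof.* Let $\bar\mu_k$ be the cellwise Lebesgue average of $\mu_k$. The expected cell counts are at least $c\sqrt N$, and $q$ is Lipschitz and bounded below. Hence $\mathbb E\|\hat\mu_k-\bar\mu_k\|_1\to0$ uniformly. Also $|\int(\bar\mu_k-\mu_k)\Phi|\le CN^{-1/(2d)}\|\Phi\|_{\mathcal C^1}$ for Lipschitz $\Phi$. Therefore $\sup_{g\in\mathcal F}|Q(g,\hat\mu)-Q(g,\mu)|\to0$ in probability, uniformly.

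For smooth $\zeta$ we have $\int\zeta(f)D^f_{il}\phi=0$. The image of $D^f_{il}\phi\,dx$ under $f$ is therefore the zero measure, and $Q(f,\mu)=0$. It follows that $Q(\tilde f,\mu)\to0$ in probability, uniformly.

If the lemma were false, compactness would give $\theta^{(i)}\to\theta$ and unit vectors $g^{(i)}\to g$ in $C^1$, with $Q(g^{(i)},\mu^{(i)})\to0$, $g\in\mathcal F$ and $g\ne\pm f$. Let $D$ be any of the fields of Section 2.1 attached to $g$, and let $\phi\in C_c^\infty(\Omega_j)$. The function $D\phi$ is Lipschitz, so (A.1) gives $T_{f^{(i)}}(D\phi)\to T_f(D\phi)$ in $L^1$. Passing to the limit yields $\int m_k\,T_f(D\phi)=0$. By approximation, this also holds for Lipschitz $\phi$ with compact support in $\Omega_j$.

Put $\Delta=Df$, which is Lipschitz. Integration by parts gives $T_f(D\phi)=(T_f(\Delta\phi))'$. Take $\phi=w(f)\Delta\chi$ with $0\le\chi\in C_c^\infty(\Omega_j)$. Then

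$$\int m_k\big(w\,T_f(\Delta^2\chi)\big)'=0\qquad\text{for all }k\le L\text{ and }w\in C_c^\infty.$$

By Lemma 2(a) and (A.3), $\Delta=0$ on $Z_j(t)$ for $t\in\Sigma$. As $D$ was arbitrary, $\nabla g$ is parallel to $\nabla f$ there. So $g$ is locally constant on $Z_j(t)$, and Lemma 2(b) gives $g=\pm f$. This is a contradiction. □

We now define the population equations. For an instrument $\iota$, put

$$\mathcal B_g(F_1,F_2)=\int\mu_kF_1\cdot(wT_gF_2)\circ g,$$

$$\dot{\mathcal B}_g(F_1,F_2;u)=\int\mu_kF_1u\cdot(wT_gF_2)'\circ g-\int\mu_kF_1\cdot\big(w\,(T_g(F_2u))'\big)\circ g.$$

Define $\Psi_\iota(g)\in L^2[0,1]$ and $J_\iota(g):\mathcal H\to L^2[0,1]$ by

$$\langle\Psi_\iota(g),h\rangle=\mathcal B_g(\bar qh,\bar q)-\mathcal B_g(\bar q,\bar qh),\qquad \langle J_\iota(g)u,h\rangle=\dot{\mathcal B}_g(\bar qh,\bar q;u)-\dot{\mathcal B}_g(\bar q,\bar qh;u).$$

The form $\mathcal B_f(F_1,F_2)=\int m_kw\,T_fF_1\,T_fF_2$ is symmetric, so $\Psi_\iota(f)=0$. The product rule gives

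$$\langle J_\iota(f)u,h\rangle=\int m_k(w\Gamma)',\qquad \Gamma=T_f\bar q\;T_f(\bar qhu)-T_f(\bar qh)\,T_f(\bar qu). \tag{A.4}$$

**Lemma 4.** *Let $g=f+e\in\mathcal F$, with $\kappa_\iota\ge1/(4L)$ on the segment from $f$ to $g$. Then $\|J_\iota(g)\|\le C$ and*

$$\|J_\iota(g)-J_\iota(f)\|\le C\|e\|^{1/3},\qquad\|\Psi_\iota(g)-J_\iota(f)e\|\le C\|e\|^{4/3}. \tag{A.5}$$

*In an $(N,M)$-step from $g$ with $M\le2N^{1/4}$, we have, for all $h\in W_M$,*

$$\mathbb E\langle\hat\Psi_\iota-\Psi_\iota(g),h\rangle^2\le\frac{C\|h\|^2}N,\qquad \mathbb E\big\|\hat J_\iota-P_MJ_\iota(g)|_{V_M}\big\|^2\le CN^{-1/4}. \tag{A.6}$$

*Proof.* Let $\|h\|=\|u\|=1$. Each term of $\langle J_\iota(g)u,h\rangle$ has the form $\int\mu_kF\,\Phi_g\circ g$, with $F\in\{\bar q,\bar qh,\bar qu,\bar qhu\}$. By Lemma 1,

$$\|\Phi_g\|_{W^{1,1}}\le C,\qquad\|\Phi_g-\Phi_f\|_1\le C\|e\|^{1/3},\qquad T_{f+\tau e}|F|\le C\quad(0\le\tau\le1).$$

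So each term is bounded. Its change between $f$ and $g$ is at most

$$C\|\Phi_g-\Phi_f\|_1+\|e\|_\infty\int_0^1\!\!\int|F|\,|\Phi_f'|\circ(f+\tau e)\,dx\,d\tau\le C\|e\|^{1/3}.$$

This proves the first part of (A.5).

The expectations of $H^b_\iota(g,h)$ and of its derivative along a bounded $u$ are given by the formulas for $\Psi_\iota$ and $J_\iota$, with each $T_gF$ replaced by $K_b*T_gF$. Since $\|K_b*\phi-\phi\|_1\le b\|\phi'\|_1$, Lemma 1 bounds the two biases by $Cb\|h\|$ and $Cb\|h\|\|u\|$. Integrating along the segment and letting $b\to0$ gives $\Psi_\iota(g)=\int_0^1J_\iota(f+\tau e)e\,d\tau$. The second part of (A.5) follows.

Consider a U-statistic with a Euclidean-valued kernel $\Xi(O,O')$, where $O$ and $O'$ are independent observations. Hoeffding's decomposition bounds its total variance by

$$\frac CN\Big(\mathbb E|\mathbb E(\Xi\mid O)|^2+\mathbb E|\mathbb E(\Xi\mid O')|^2\Big)+\frac C{N^2}\mathbb E|\Xi|^2.$$

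For (2.1), the sup bound of Lemma 1 gives $|\mathbb E(\Xi\mid O)|\le C(|h(X_j)|+\|h\|)$, and likewise for $O'$. It also gives $\mathbb E\,\Xi^2\le C\|h\|^2/b$. Taking $b=1/N$ proves the first part of (A.6).

For an orthonormal basis of $W_M$ or $V_M$, the sum of the squared basis functions is at most $CM$ pointwise. The matrix kernel of $\hat J_\iota$ therefore has Frobenius norm at most

$$CM\,|\chi(X)\chi(X')|\,(K_b+|K_b'|)\big(g(X)-g(X')\big).$$

The total variance is thus at most $CM^2(N^{-1}b^{-2}+N^{-2}b^{-3})$. The squared bias in operator norm is at most $Cb^2$. Both are $O(N^{-1/4})$ when $b=N^{-1/8}$. □

**Lemma 5.** *There are a finite set $\mathcal I$ of instruments and constants $c_0>0$ and $M_0$ such that, for all $\theta\in\Theta$, $M\ge M_0$ and $u\in V_M$,*

$$\langle f,u\rangle^2+\sum_{\iota\in\mathcal I:\ \kappa_\iota(f)\ge3/(4L)}\|P_MJ_\iota(f)u\|^2\ge c_0^2\|u\|^2. \tag{A.7}$$

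*Proof.* First fix $\theta$. Call an instrument *adapted* if $R'=R\setminus\{j\}$ and $I_a'\subset I_a$ for $a\in R'$. An adapted instrument has $\kappa_\iota(f)\ge1/L$.

*Step 1: the common kernel.* Suppose that $J_\iota(f)u=0$ for all adapted $\iota$. Take $h(x_j)=x_j$ and $t\in\Sigma$. By (A.4), Lemma 2(a) and (A.3),

$$\iint\chi(x)\chi(x')\,q(x)q(x')\,(x_j-x_j')\big(u(x)-u(x')\big)\,d\lambda_t(x)\,d\lambda_t(x')=2\Gamma(t)=0$$

for all $\chi\in C_c^\infty(\Omega_j)$. The kernel of this quadratic form is symmetric and locally integrable. By polarization, it vanishes almost everywhere. Since $x_j\ne x_j'$ for almost every pair, $u$ is $\lambda_t$-a.e. constant on $Z_j(t)$. Lemma 2(b) gives $u\in\mathbb Rf$.

*Step 2: the form of the operators.* Let $T^\xi$ be the density of the image under $f$ of $\bar q\,dx_{-j}$ on the slice $x_j=\xi$. The map $\xi\mapsto T^\xi\in W^{1,1}$ is continuous, by (A.1) and continuity of translation in $L^1$. Also $T_f(\bar qhu_j)=\int h(\xi)u_j(\xi)T^\xi\,d\xi$.

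In (A.4), the term containing $T_f(\bar qhu_j)$ therefore equals $\int\beta_\iota hu_j$, where

$$\beta_\iota(\xi)=\int m_k\,(w\,T_f\bar q\;T^\xi)'$$

is continuous. By Lemma 1, each remaining term is bounded by $C\|h\|_1\|u_l\|_1$ for some $l$. Such a bilinear form has a bounded integral kernel. Hence

$$J_\iota(f)u=\beta_\iota u_j+\mathcal K_\iota u,\qquad\text{with }\mathcal K_\iota\text{ compact}. \tag{A.8}$$

*Step 3: a lower bound.* Given $j$ and $\xi\in[0,1]$, choose $x$ as in the definition of $U_j(\xi)$, with $t=f(x)\in\Sigma$. Choose an adapted $\chi\ge0$ with $\chi(x)>0$. Then $T^\xi(t)>0$ and $T_f\bar q(t)>0$. By Lemma 2(a), some $k$ and $w$ give $\beta_\iota(\xi)\ne0$.

By compactness of $[0,1]$, finitely many adapted instruments with coordinate $j$ make $\sum_\iota\beta_\iota^2$ positive everywhere. Collecting them over $j$, we obtain from (A.8)

$$\|u\|\le C\sum_\iota\big(\|J_\iota(f)u\|+\|\mathcal K_\iota u\|\big).$$

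An operator that is bounded below up to a compact term has a finite-dimensional kernel and closed range (Peetre's lemma). The last inequality persists when instruments are added. By Step 1, adding finitely many makes $u\mapsto(\langle f,u\rangle,(J_\iota(f)u)_\iota)$ injective. This map is then bounded below.

Next, $\|(I-P_M)J_\iota(f)|_{V_M}\|\to0$ as $M\to\infty$. For $\mathcal K_\iota$ this follows from compactness. For $\beta_\iota u_j$, approximate $\beta_\iota$ uniformly by a function that is constant on each cell. So (A.7) holds at $\theta$, with instruments and constants depending on $\theta$.

*Step 4: uniformity.* For these instruments, $J_\iota(f)$ is continuous at $\theta$ in operator norm. Indeed, $\Gamma\in W^{1,1}$ depends continuously on $(q,f)$, uniformly over unit $h$ and $u$. Continuity in $f$ is Lemma 1, and continuity in $q\in C^1$ follows from one application of (A.1).

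Moreover, the functions $(w\Gamma)'$ are bounded in $W^{1,1}$ and have a common compact support. They form a relatively compact subset of $L^1$, on which weak-* convergence of $m_k$ is uniform.

Thus (A.7) holds on a neighbourhood of $\theta$, with half the constant and with $\kappa_\iota\ge3/(4L)$ for the instruments used. Take a finite subcover of $\Theta$, and let $\mathcal I$ be the union of the corresponding sets of instruments. □

### Proof of Theorem 1

The $L^2$ and $C^1$ topologies agree on the compact set $\mathcal F$. Choose $\epsilon_0$ so small that members of $\mathcal F$ within $L^2$ distance $\epsilon_0$ have component derivatives within $1/(8L)$ of each other. We may decrease $\epsilon_0$ below.

By Lemma 3, $\tilde f$ lies within $\epsilon_0$ of $\sigma f$ for some sign $\sigma$, with probability tending to one uniformly. Condition on the initial sample and assume this event. Replacing $(f,m_k)$ by $(-f,m_k(-\cdot))$ if necessary, we take $\sigma=1$.

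The set $\hat{\mathcal I}$ then contains every instrument in the sum (A.7). Also $\kappa_\iota(g)\ge1/(4L)$ for all $\iota\in\hat{\mathcal I}$ and all $g\in\mathcal F$ with $\|g-f\|\le\epsilon_0$. Stack $\Psi_\iota$ and $J_\iota$ as in Section 2.2, and let $P_M$ leave the appended scalar coordinate unchanged. Lemma 4 remains valid for the stacked quantities.

Consider a step from $g=f+e\in\mathcal F$ with $\|e\|\le\epsilon_0$. By (A.6) and Markov's inequality,

$$\big\|\hat J-P_MJ(g)|_{V_M}\big\|\le N^{-1/9} \tag{A.9}$$

with conditional probability at least $1-CN^{-1/36}$. Let $\epsilon_0$ be small and $n$ large. On the event (A.9), the bounds (A.5) and (A.7) show that $\hat J$ is injective and $\|\hat J^\dagger\|\le2/c_0$. Then (2.2) gives

$$g^+-f=\hat J^\dagger\big(P_M\Psi(g)-\hat\Psi\big)+\mathcal R,$$

where

$$\mathcal R=\Pi_Mf-f+\hat J^\dagger\Big[(\hat J-P_MJ(f))\Pi_Me-P_MJ(f)(e-\Pi_Me)+P_M\big(J(f)e-\Psi(g)\big)\Big].$$

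Both $f$ and $e$ are within $CM^{-2}$ of $V_M$. Hence

$$\|\mathcal R\|\le C\big(N^{-1/9}\|e\|+\|e\|^{4/3}+M^{-2}\big). \tag{A.10}$$

In each of the first $i_n$ steps, summing (A.6) over an orthonormal basis gives $\mathbb E\|P_M\Psi(g)-\hat\Psi\|^2\le CN^{-4/5}$. Thus, outside an event of conditional probability at most $C(N^{-1/36}+n^{0.78}N^{-0.8})$,

$$\|g^+-f\|\le\tfrac12\|e\|+Cn^{-0.39}.$$

Projection onto the convex set $\mathcal F$ does not increase the distance to $f$, so the iterates stay within $\epsilon_0$ of $f$. The failure probabilities sum to $o(1)$. After $i_n$ steps, for large $n$,

$$\|e\|\le\epsilon_0/n+2Cn^{-0.39}\le n^{-7/18}.$$

Let $\mathcal E$ be the intersection of all the preceding good events with the event (A.9) for the last step. On $\mathcal E$, (A.10) gives $\|\mathcal R\|\le Cn^{-1/2}$ in that step. Therefore

$$\langle\hat f_A-f,v\rangle=\big\langle P_M\Psi(g)-\hat\Psi,\,(\hat J^\dagger)^*v\big\rangle+O(n^{-1/2})\|v\|.$$

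The sample used for the last $\hat\Psi$ is independent of $(\mathcal E,\sigma,\hat{\mathcal I},g,\hat J)$. Conditioning on these and applying the first part of (A.6) proves the theorem for large $n$. For the remaining $n$, take $\delta_n=1$ and $\mathcal E=\emptyset$. □

We record a consequence. Let $A\supseteq S$, $|A|\le2s$ and $\|v\|\le1$. By Theorem 1 and Chebyshev's inequality, there are $C_1$ and $n_0$ such that, when $n\ge n_0B$, each block estimates $|\langle f,v\rangle|$ to within $\tau_B$ with probability at least $3/4$. Hoeffding's inequality then gives

$$\mathbb P\Big(\big|\operatorname{med}_B(A,v)-|\langle f,v\rangle|\big|>\tau_B\Big)\le e^{-B/8}. \tag{A.11}$$

This remains true when $v$ depends on the first half of the data.

### Proof of Theorem 2

A one-dimensional $\mathcal C^\alpha$ ball has $\epsilon$-entropy at most $C\epsilon^{-1/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So $\log|\mathcal N|\le s\log p+C\epsilon_n^{-1/\alpha}$, and $B\le Cn\epsilon_n^2$. If $n<n_0B$, then $\epsilon_n$ is bounded below and the claim is trivial.

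Otherwise, choose $g_0\in\mathcal N$ with $A(g_0)\supseteq S$ and $\|g_0-f\|\le\epsilon_n$. By (A.11), with probability at least $1-1/n$, all medians in (2.3) that involve $g_0$ are accurate to within $\tau_B$.

Since $v_{g_0,g'}\perp g_0$, the criterion at $g_0$ is then at most $\epsilon_n+\tau_B$. Since $\langle g_0,v_{\hat f,g_0}\rangle=\ell(\hat f,g_0)$, the criterion at $\hat f$ is at least $\ell(\hat f,g_0)-\epsilon_n-\tau_B$. Hence

$$\ell(\hat f,f)\le3\epsilon_n+2\tau_B\le C\epsilon_n.$$

The exceptional event contributes at most $1/n$ to the risk. □

### Proof of Theorem 3

Constants in this proof may depend on $\delta$. The class is empty unless $C_\delta\rho_1\le1$. Taking $C_\delta$ large, we may therefore assume that $n/\log p$ is as large as we need.

Apply Theorem 1 to $\hat f_S$, computed from the first half. Let $E$ be one of the at most $3s$ spaces used in (2.4) and (2.5) with $j\in S$. Let $\vartheta$ and $\zeta$ be the projections onto $E$ of $f$ and $\sigma\hat f_S-f$. By Markov's inequality, with probability at least $1-\delta/2$, all these spaces satisfy

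$$\|\zeta\|^2\le C\dim E/n,\qquad|\langle\zeta,\vartheta\rangle|\le C\|\vartheta\|/\sqrt n.$$

We have

$$|\langle f,\hat v(S,E)\rangle|\ge\frac{\|\vartheta\|^2-|\langle\zeta,\vartheta\rangle|}{\|\vartheta\|+\|\zeta\|}$$

whenever $\vartheta\ne0$. Hence, for a large constant $C'$ and any $B\ge1$,

$$\|\vartheta\|^2\ge\frac{C'(B+\sqrt{B\dim E})}n\quad\Longrightarrow\quad|\langle f,\hat v(S,E)\rangle|>2\tau_B. \tag{A.12}$$

Note that $\dim E_{j,M}\le CM$, $\operatorname{dist}(f_j,E_{j,M})\le CM^{-\alpha}$, $B_1\le C\log p$ and $B_2\le C$. For large $C_\delta$, the premise of (A.12) holds in each of three cases.

* Let $j\in S\setminus S_{\rm nl}$, $E=E_{j,0}$ and $B=B_1$. Then $\vartheta=f_j$, and the required size is at most $C\rho_1^2$.
* Let $j\in S_{\rm nl}$, $E=E_{j,M(\log p)}$ and $B=B_1$. Then $\|\vartheta\|^2\ge\|f_j\|^2-C\rho_2^2$, and the required size is at most $C\rho_2^2$.
* Let $j\in S_{\rm nl}$, $E=E_{j,M(1)}\ominus E_{j,0}$ and $B=B_2$. Then $\|\vartheta\|^2\ge\operatorname{dist}(f_j,E_{j,0})^2-C\rho_3^2$, and the required size is at most $C\rho_3^2$.

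At most $4sp^s$ medians in (2.4) have $A=S$ or $A'=S$. There are at most $s$ medians in (2.5) with $S$ in place of $\hat S$. By (A.11), all of them are accurate to within their thresholds with probability at least $1-\delta/2$.

On these events $S$ is accepted, because each direction tested for it is orthogonal to $f$. Any $A\not\supseteq S$ is rejected by the choice $A'=S$, by the first two cases. Thus $\hat S=S$. In (2.5), the direction is orthogonal to $f$ when $f_j$ is linear, and the third case applies otherwise. So $\hat S_{\rm nl}=S_{\rm nl}$. □

### Proof of Theorem 4

Let $X$ be uniform, let $\varepsilon$ be standard normal, and put $f^0=\sqrt{12/r}\,\sum_{l\le r}(x_l-\frac12)$. Let $\eta\perp f^0$ be a centred function of one coordinate with $\|\eta\|_{\mathcal C^\alpha}\le1$. Let $\mathbb P_\eta$ be the law of the sample when $Y=f^0(X)+\eta(X)+\varepsilon$.

After normalizing the index, this model lies in $\mathcal P$ for large $L$. The Kullback–Leibler divergence between $\mathbb P_\eta$ and $\mathbb P_{\eta'}$ is $n\|\eta-\eta'\|^2/2$. The sine of the angle between their indices is at least $\|\eta-\eta'\|/2$.

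We use Fano's method in the following form (Tsybakov, 2009, Proposition 2.3 and Theorem 2.5). Suppose that $J\ge2$ laws have divergence at most $c_*\log J$ from a further law, where $c_*$ is a small absolute constant. Then every rule for choosing among the $J+1$ laws has maximal error probability at least $1/4$.

Fix $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|=1$, orthogonal to $1$ and $x$. For a small constant $a$ and $\omega\in\{\pm1\}^M$, put

$$\eta_{j,\omega}=aM^{-\alpha}\sum_{i=0}^{M-1}\omega_i\,\varphi(Mx_j-i).$$

This function is orthogonal to the linear functions, has norm $aM^{-\alpha}$, and has $\mathcal C^\alpha$ norm at most $Ca$.

*The term $(\log p)/n$.* Use $\eta=0$ and $\eta=a\rho_1\phi(x_j)$ for $j>r$, where $\phi$ is either $\varphi$ or $\sqrt{12}(x-\frac12)$. The divergences are $a^2(\log p)/2\le Ca^2\log(p-r)$. Fano's method gives the term $(\log p)/n$ in (a) and the first claim of (b). It also gives the second claim of (b) when $\log p\ge n^{1/(2\alpha+1)}$, because then $\rho_2^2\le2\rho_1^2$.

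*The estimation term.* Take $M=\max(8,\lceil n^{1/(2\alpha+1)}\rceil)$ and $j=r+1$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{M/8}+1$ sign vectors at mutual Hamming distance at least $M/8$. The corresponding indices are separated by $caM^{-\alpha}$, and the divergences are at most $2a^2M$. This completes (a).

*The testing terms.* We use the mixture method of Ingster and Suslina (2003). For the rest of (b), let $t=\log p<n^{1/(2\alpha+1)}$ and draw $j$ uniformly from the $J=p-r$ coordinates beyond $r$. For (c), let $t=J=j=1$. In both cases take $M=M(t)$ and draw $\omega$ uniformly.

Then $M\ge n^{1/(2\alpha+1)}$, so $n\|\eta_{j,\omega}\|_\infty^4\le Ca^4$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\mathbb E_0\Big[\frac{d\mathbb P_\eta}{d\mathbb P_0}\frac{d\mathbb P_{\eta'}}{d\mathbb P_0}\Big]=\Big(\int e^{\eta\eta'}\Big)^n\le\exp\big(n\langle\eta,\eta'\rangle+Ca^4\big).$$

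The inner product is zero for different coordinates, and it equals $a^2M^{-2\alpha-1}\sum_i\omega_i\omega_i'$ otherwise. Since $M^{4\alpha+1}\ge n^2/t$, the second moment of the mixture likelihood ratio is at most

$$e^{Ca^4}\Big(1+\frac{e^{a^4t/2}-1}J\Big)\le2$$

for small $a$. The mixture is thus within total variation distance $1/2$ of $\mathbb P_0$. This proves (b) and (c). □

### Proof of Theorem 5

We may assume that $\epsilon_n$ is small, since otherwise $\check f=0$ and $\gamma=1$ suffice. Apply Theorem 2 to the reduced model on $R$, using the first half of the data. With probability at least $1-\delta/2$, this gives a unit vector $v_0\in\mathcal H_R$ with $|\langle f,v_0\rangle|\ge1/(2L)$. Condition on this event, and put $\gamma=1/\langle f,v_0\rangle$.

Let $A=R\cup\{j\}$, and let $v\in\mathcal H_{\{j\}}$ be a unit vector. Apply Theorem 1 to the reduced model on $A$, using a block of size $N\ge C$. With probability at least $3/4$, the ratio $\langle\hat f_A,v\rangle/\langle\hat f_A,v_0\rangle$ is within $C/\sqrt N$ of $\gamma\langle f_j,v\rangle$. The sign and the factor $\|f_A\|$ cancel in this ratio.

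Let $M=\lceil n^{1/(2\alpha+1)}\rceil$. For each $j$, let $v$ range over a $\frac12$-net of the unit sphere of $E_{j,M}$, with at most $e^{CM}$ points. Take medians of the ratios over $B=\lceil Cn\epsilon_n^2\rceil$ blocks of the second half. By Hoeffding's inequality and a union bound, all medians are accurate to within $C\epsilon_n$, with probability at least $1-\delta/2$.

Choose $g_j\in E_{j,M}$ to minimize the largest discrepancy between $\langle g_j,v\rangle$ and these medians. The norm on $E_{j,M}$ is at most twice the maximum over the net, and $\operatorname{dist}(f_j,E_{j,M})\le CM^{-\alpha}$. Hence $\max_j\|g_j-\gamma f_j\|\le C_2\epsilon_n$.

Set $\check f_j=0$ if $\|g_j\|\le C_2\epsilon_n$. Otherwise, if $\operatorname{dist}(g_j,E_{j,0})\le C_2\epsilon_n$, let $\check f_j$ be the projection of $g_j$ onto $E_{j,0}$. In all other cases set $\check f_j=g_j$. The claims follow with $C=2C_2$, since $\ell(\check f,f)\le\|\check f-\gamma f\|/|\gamma|$. □

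### Proof of Proposition 1

(a) Let $X$ be uniform on $[0,1]^2$, let $\varepsilon$ be standard normal, and let $Y=\lfloor2(X_1+X_2)\rfloor+\varepsilon$. The function $\phi(t)=t+\sin(4\pi t)/20$ has derivative bounded away from zero, and $\phi(i/2-t)=i/2-\phi(t)$ for every integer $i$. So $x_1+x_2\ge i/2$ if and only if $\phi(x_1)+\phi(x_2)\ge i/2$. It follows that

$$Y=\lfloor2(\phi(X_1)+\phi(X_2))\rfloor+\varepsilon.$$

Take $I_1=I_2=(0,1)$. In either representation, each $U_j(\xi)$ has length one before normalization. The integral of $m_1$ drops by at least a fixed amount between its two halves. So both representations satisfy the conditions.

(b) The construction is in the spirit of Robins and Ritov (1997) and Shah and Peters (2020). Let $p=r$, and let $g$ be the normalization of $f^0+a\varphi(x_1)$ from the proof of Theorem 4. Put $m^0(t)=\frac12+t/100$ on the range of the two indices. The fixed alternative has uniform $X$ and $Y\in\{0,1\}$, with $\mathbb P(Y=0\mid X)=m^0(g(X))$.

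Divide $\mathbb R$ into cells of length $h$. On each cell, let $\omega(t)$ equal an independent random sign on the left half and its negative on the right half. Put $b=4(m^0\circ g-m^0\circ f^0)$, so that $|b|\le1/3$. Consider the model with the linear index $f^0$ and

$$\mathbb P(Y=0\mid X)=(m^0+\omega/4)(f^0(X)),\qquad q\propto1+b\cdot\omega\circ f^0.$$

As $h\to0$, $\omega\to0$ in the weak-* sense, uniformly in the signs. So the normalizing constants tend to one uniformly. For small $h$, condition (iii) holds and $1/2\le q\le2$.

Averaged over the signs, the unnormalized density of one observation equals its density under the alternative. For almost every sample of fixed size $n$, the values $f^0(X_i)$ eventually lie in distinct cells, where the signs are independent. By Scheffé's lemma, the mixture of these null models converges to the alternative in total variation. This proves (b). □

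## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

Ahn, H. and Powell, J. L. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *J. Econometrics*, 58, 3–29.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 181–237.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Statist.*, 11, 2321–2357.

Fukumizu, K. and Leng, C. (2014). Gradient-based kernel dimension reduction for regression. *J. Amer. Statist. Assoc.*, 109, 359–370.

Horowitz, J. L. (2001). Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica*, 69, 499–513.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.*, 35, 2589–2619.

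Huang, J., Wei, F. and Ma, S. (2012). Semiparametric regression pursuit. *Statist. Sinica*, 22, 1403–1426.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jacho-Chávez, D., Lewbel, A. and Linton, O. (2010). Identification and nonparametric estimation of a transformed additively separable model. *J. Econometrics*, 156, 392–407.

Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Lian, H., Du, P., Li, Y. and Liang, H. (2014). Partially linear structure identification in generalized additive models with NP-dimensionality. *Comput. Statist. Data Anal.*, 80, 197–208.

Lin, H., Pan, L., Lv, S. and Zhang, W. (2018). Efficient estimation and computation for the generalised additive models with unknown link function. *J. Econometrics*, 202, 230–244.

Lv, S. Linearity identification for general partial linear single-index models. Manuscript.

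Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.*, 107, 168–179.

*Minimax-optimal univariate function selection in sparse additive models: rates, adaptation, and the estimation-selection gap* (2025). NeurIPS 2025.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica*, 57, 1403–1430.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.*, 13, 389–427.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, 16, 285–319.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48, 1514–1538.

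Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yuan, P., You, X., Chen, H., Zhang, X. and Peng, Q. (2024). Generalized sparse additive model with unknown link function. arXiv:2410.06012.

Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *J. Amer. Statist. Assoc.*, 106, 1099–1112.

Zhang, J. and Lian, H. (2018). Partially linear additive models with unknown link functions. *Scand. J. Statist.*, 45, 255–282.
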